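# Output Margins Measure Circuit Depth, the All-Layer Margin Measures Circuit Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The all-layer margin of Wei and Ma gives generalization bounds with a sum of layer norms where output-margin bounds have a product. On a fixed network the gain can be exponential. A learner chooses its network, however, so we ask whether there is any *task* on which the best all-layer margin is far better than the best output margin. We show that: 1) for every Boolean function, the best inverse all-layer margin is polynomially related to circuit size, while the best inverse output margin, in the classical path-norm normalization, is polynomially related to formula size; 2) a superpolynomial gap between the two exists, on data of any dimension, if and only if $\mathsf{P/poly}\neq\mathsf{NC}^1$, and an exponential gap holds unconditionally among monotone networks; and 3) overparameterized training with weight decay, at any network depth, needs a sample size exponential in the circuit depth of the target to predict with non-negligible confidence. The main tool simulates any ReLU network with Frobenius norm product at most one, on $d$ input bits and to accuracy $\epsilon$, by a Boolean circuit of depth $O(\log(d/\epsilon))$.

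## 1 Introduction

A margin bound divides a measure of the size of the weights by a measure of confidence. For a deep network with weight matrices $W_1,\dots,W_L$, the classical analysis [21, 12] leads to ratios such as

$$\frac{\prod_i\|W_i\|}{\text{output margin}}.\tag{1.1}$$

With the Frobenius norm, this is also the ratio that weakly regularized logistic loss minimizes [29]. Wei and Ma [27] measure confidence by the smallest perturbation of all the layers that changes the prediction. Apart from width factors, their bounds depend on

$$\frac{\sum_i\|W_i\|}{\text{all-layer margin}},\tag{1.2}$$

and they propose this margin as a training objective.

It is easy to find a network for which (1.1) is exponentially larger than (1.2). This does not tell us which objective is better, since another network could fit the same data with a small value of (1.1). We therefore minimize each ratio separately over all ReLU networks, and compare the two minima. The comparison turns out to be the one between sequential and parallel computation.

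1. **We characterize both minima for Boolean functions.** The logarithm of the best ratio (1.2) is, up to constant factors, the logarithm of circuit size (Theorem 2.2). The logarithm of the best path-normalized ratio is, up to constant factors, the circuit depth $D$. For the Frobenius product it lies between $\Omega(D)$ and $O(D^2)$ (Theorem 3.1). These two lower bounds in terms of $D$ are our main technical result.

2. **We determine when the all-layer margin has a superpolynomial advantage.** Over all tasks, Boolean or not, it has one against the path-normalized margin exactly when polynomial-size circuits are stronger than polynomial-size formulas (Corollary 4.2). For networks that are monotone by sign constraints, we prove an exponential advantage with no assumption (Theorem 4.3).

3. **We derive a limitation of weight decay.** On a sufficiently wide architecture of any depth, every global minimizer is close to a formula of size polynomial in the sample size and input length. It therefore cannot confidently learn a target outside $\mathsf{NC}^1$, under every distribution, from polynomially many samples. All-layer margin maximization learns any polynomial-size circuit on equally wide architectures (Theorem 5.1).

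We do not close the gap between $D$ and $D^2$ for the Frobenius product. Our path normalization includes the factor $2^L$ of the classical bounds, whereas our Frobenius results need no such factor. Products of spectral norms [5] are not covered.

### 1.1 Additional Related Work

The closest work is that of Wei, Chen and Ma [28]. They simulate Boolean circuits by networks with a large all-layer margin, and obtain sample complexity polynomial in circuit size. Lemma 2.3 and Theorem 5.1(b) are versions of their result. Our contribution is the converse for the all-layer margin and the analysis of the output margin.

Constant-depth networks with polynomially bounded weights are closely tied to threshold circuits [20]. This connection gives barriers to depth separations [26, 17]. Jacot [16] relates a weighted parameter norm of residual networks to circuit size for real-valued approximation. For linear classifiers with an arbitrary feature map, Linial and Shraibman [18] characterize the best margin by discrepancy. Lyu and Li [19] connect gradient descent to stationary points of the output-margin problem; we study global optima.

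Sampling neurons or paths is a standard way to compress a network [1, 3, 7]. Shamir [22] recently used it to prove size-independent bounds under Frobenius and operator norm constraints. The sampling in Lemma 2.4 is that of approximate matrix multiplication [8]. Our depth bound uses two further known ideas: multilevel Monte Carlo [14, 11], which has been applied to repeatedly nested expectations [24], and most-significant-digit-first arithmetic with redundant digits [2, 25].

### 1.2 Notation

We write $\phi(t)=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm, $\|W\|_{\rm fro}$ for the Frobenius norm, and $\|W\|_{1,1}$ for the entrywise $\ell_1$ norm. Logarithms have base 2. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to positive universal constants.

A *network* is $F(x)=W_L\phi(\cdots\phi(W_1x))\in\mathbb R$, with arbitrary finite depth and widths. Its path norm is $\|F\|_{\rm path}=|W_L|\cdots|W_2|\,r$, where absolute values are entrywise and $r$ lists the Euclidean norms of the rows of $W_1$. The function $F$ is $\|F\|_{\rm path}$-Lipschitz, and $\|F\|_{\rm path}\le\prod_i\|W_i\|_{\rm fro}$.

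A *task* $T$ is a nonempty set of pairs $(x,y)$, where $x$ is a unit vector in a fixed Euclidean space and $y\in\{\pm1\}$. We identify $f:\{0,1\}^d\to\{0,1\}$ with the task of all pairs

$$x_u=(u,\mathbf 1-u)/\sqrt d,\qquad y_u=2f(u)-1.$$

Circuits have AND and OR gates of fan-in two, with the literals $u_j,1-u_j$ as inputs. We write $\mathrm{Size}(f)$ for $d$ plus the least number of gates computing $f$, and $\mathrm{Depth}(f)$ for the least depth. The quantity $2^{\mathrm{Depth}(f)}$ is polynomially related to formula size [23]. Complexity classes are nonuniform: $\mathsf{P/poly}$ means polynomial size and $\mathsf{NC}^1$ means logarithmic depth.

We use *amplification* in the following form. If a random circuit is correct with probability at least $2/3$ on each of at most $2^b$ inputs, then the majority of some $O(b)$ draws is correct on all of them. Taking this majority adds depth $O(\log(2b))$.

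## 2 Warmup: The All-Layer Margin and Circuit Size

Following [27], perturb a network by $\delta=(\delta_1,\dots,\delta_L)$ through

$$h_0=x,\qquad z_i=W_ih_{i-1}+\|h_{i-1}\|\delta_i,\qquad h_i=\phi(z_i),\qquad F(x,\delta)=z_L.$$

The all-layer margin is $m_F(x,y)=\inf\{\|\delta\|:yF(x,\delta)\le0\}$, where $\|\delta\|^2=\sum_i\|\delta_i\|^2$. It is unchanged by positive rescaling of $x$. Multiplying every matrix by $a>0$ multiplies it by $a$.

**Definition 2.1 (Margin complexities).** For a task $T$, let

$$\mathsf A(T)=\inf_F\frac{\sum_i\|W_i\|_{\rm fro}}{\inf_T m_F(x,y)},\qquad
\mathsf O_{\rm path}(T)=\inf_F\frac{2^L\|F\|_{\rm path}}{\inf_T yF(x)},\qquad
\mathsf O_{\rm fro}(T)=\inf_F\frac{\prod_i\|W_i\|_{\rm fro}}{\inf_T yF(x)}.$$

Each outer infimum ranges over all networks for which the denominator is positive.

The numerator $2^L\|F\|_{\rm path}$ comes from the classical layer-peeling bound on Rademacher complexity [4, 21]. The Frobenius product comes from [12].

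For every nonconstant Boolean function,

$$\mathsf A(f),\ \mathsf O_{\rm path}(f),\ \mathsf O_{\rm fro}(f)\ \ge\ \sqrt{2d}.\tag{2.1}$$

Indeed, two oppositely labelled inputs lie at distance $\sqrt{2/d}$. The last two bounds follow from Lipschitz continuity. For the first, perturb the two first-layer preactivations to their midpoint.

**Theorem 2.2.** If $f$ depends on all of its $d\ge2$ variables, then $\log\mathsf A(f)\asymp\log\mathrm{Size}(f)$.

The upper bound on $\mathsf A$ uses gates that remove the noise from their inputs, as in [28].

**Lemma 2.3.** Suppose a circuit with $s\ge1$ gates computes $f$, and let $w=2d+s+1$. Every architecture with depth $L\ge2s+1$ and hidden widths at least $w$ contains a network with

$$\|W_i\|_{\rm fro}\le6\sqrt w,\qquad\|W_i\|_{1,1}\le6w,\qquad m_F(x_u,y_u)\ge\frac1{8L\sqrt w}\quad\text{for all }i,u.$$

The converse holds for every task: a large all-layer margin forces the label to be a small circuit of a few coarse linear measurements.

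**Lemma 2.4.** Suppose $\mathsf A(T)<1/m$, where $0<m\le1/2$. There are a matrix $Q$ with $k\le64/m^2$ orthonormal rows, a power of two $\eta\in[m^C,1]$, and a circuit of size $m^{-C}$ with the following property. For every $(x,y)\in T$ we have $\|Qx\|_1\ge m/2$, and the circuit returns $y$ on the binary encoding of every $\xi\in(\eta\mathbb Z)^k$ satisfying

$$\big\|\xi-Qx/\|Qx\|_1\big\|_\infty\le2\eta.\tag{2.2}$$

Both lemmas are proved in Section A.

*Proof of Theorem 2.2.* Lemma 2.3 gives $\mathsf A(f)\lesssim\mathrm{Size}(f)^3$. Conversely, apply Lemma 2.4 with $m=1/(2\mathsf A(f))$. Since $\|Qx_u\|_1\ge m/2$, fixed-point arithmetic computes from $u$ a vector $\xi$ satisfying (2.2), using $(d/m)^C$ gates. By (2.1), $\mathrm{Size}(f)\le\mathsf A(f)^{C}$. ∎

## 3 Output Margins and Circuit Depth

**Theorem 3.1.** If $f$ depends on all of its $d\ge2$ variables, then

$$\log\mathsf O_{\rm path}(f)\asymp\mathrm{Depth}(f),\qquad
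\mathrm{Depth}(f)\lesssim\log\mathsf O_{\rm fro}(f)\lesssim\mathrm{Depth}(f)^2.$$

The upper bounds come from evaluating a formula with minima and maxima. The lower bounds come from the next theorem, which does not restrict the widths. Say that a circuit *$\epsilon$-thresholds $F$ at $b$* if it outputs 1 whenever $F(x_u)\ge b+\epsilon$ and 0 whenever $F(x_u)\le b-\epsilon$.

**Theorem 3.2 (Simulation).** Let $F$ be a network of depth $L$, let $b\in\mathbb R$, and let $0<\epsilon\le1/2$.

(a) If $\|F\|_{\rm path}\le1$, then a circuit of depth $O(L+\log(d/\epsilon))$ $\epsilon$-thresholds $F$ at $b$.

(b) If $\prod_i\|W_i\|_{\rm fro}\le1$, then depth $O(\log(d/\epsilon))$ suffices, whatever the value of $L$.

The proof has three steps, with details in Section B. An *expression* is a tree whose leaves are literals or constants in $[-1,1]$, and whose gates compute $v+w$, $v-w$, $v/2$ or $\phi(v)$.

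The first step removes the unbounded fan-in. Ordinary sampling would put an averaging tree of depth about $\log(1/\epsilon)$ in every layer. We instead take many coarse samples and few accurate ones. An accurate sample is a deep expression, but it sits near the top of its averaging tree. Each root-to-leaf path then pays for the accuracy only once.

**Lemma 3.3.** If $\|F\|_{\rm path}\le1$, then for every integer $j\ge0$ there is a random expression $E$ of depth at most $7j+3L$ such that, for every $u$,

$$\big(\mathbb E\,|E(u)-F(x_u)/2|^2\big)^{1/2}\le5^L2^{-j}.$$

The second step converts arithmetic to Boolean logic at constant cost per level. Each gate starts on the leading digits of its inputs before the later digits are available.

**Lemma 3.4.** For every expression $E$ of depth at most $t\ge1$ and every $0<\epsilon\le1/2$, a circuit of depth $O(t+\log(1/\epsilon))$ returns the sign of $E(u)$ whenever $|E(u)|\ge\epsilon$.

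The third step removes the dependence on $L$ under Frobenius constraints. Golowich, Rakhlin and Shamir [12] reduce depth by finding a layer that is nearly of rank one, with an error that decays polynomially in the retained depth. We need exponential decay. We get it by showing that each layer halves the area spanned by two hidden vectors.

**Lemma 3.5.** Suppose all $\|W_i\|_{\rm fro}\le1$, and let $1\le t<L$. Write $h_t(x)$ for the unperturbed hidden vector. There are a nonnegative unit vector $e$ and a number $a\in[-1,1]$ such that

$$|F(x_u)-a\langle e,h_t(x_u)\rangle|\le2^{-t/2}\quad\text{for every }u.$$

*Proof of Theorem 3.2.* For (a), we may assume $|b|\le1$, since otherwise a constant circuit works. Apply Lemma 3.3 with the least $j$ such that $5^L2^{-j}\le\epsilon/8$. Suppose $|F(x_u)-b|\ge\epsilon$. By Markov's inequality, with probability at least $3/4$ the expression $E(u)-b/2$ has the sign of $F(x_u)-b$ and absolute value at least $\epsilon/4$. Now apply Lemma 3.4 and amplify.

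For (b), rescale the matrices so that each has Frobenius norm at most one. Let $t=\lceil2\log(2/\epsilon)\rceil$. If $L\le t$, use (a). Otherwise, the approximation in Lemma 3.5 is a network of depth $t+1$ and path norm at most one. Apply (a) to it with accuracy $\epsilon/2$. ∎

*Proof of Theorem 3.1.* Suppose $F$ attains the ratio $M$ in either definition. By (2.1), $M\ge2$ and $d\le M^2$. Scale $F$ to have path norm one, or Frobenius product one, respectively. Its output margin then lies in $[1/M,1]$, and in the path case $2^L\le M$. Theorem 3.2 with $b=0$ and $\epsilon=1/M$ gives $\mathrm{Depth}(f)\lesssim\log M$. The upper bounds are proved in Section B.4. ∎

**Comparison to existing simulations.** Sparsifying each layer and evaluating it with Boolean adders gives depth of order $L\log(dL/\epsilon)$. For logarithmic $L$ and inverse-polynomial $\epsilon$, this is $O(\log^2d)$, which gives only quasipolynomial formulas. Theorem 3.2(a) replaces the product by a sum, and Theorem 3.2(b) removes $L$. The first part of Theorem 3.1 shows that the resulting bound is tight up to a constant factor for every Boolean function that depends on all its variables.

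## 4 Comparing the Margins on Arbitrary Tasks

Real-valued or high-dimensional inputs might seem to offer easier separations than Boolean ones. The next theorem shows that they do not. Let

$$\Delta(s)=\max\{\mathrm{Depth}(f):\mathrm{Size}(f)\le s\}.$$

**Theorem 4.1.** Let $s\ge8$. Every task with $\mathsf A(T)\le s$, in any dimension, satisfies

$$\log\mathsf O_{\rm path}(T)\lesssim\Delta(s^C),\qquad\log\mathsf O_{\rm fro}(T)\lesssim\Delta(s^C)^2.$$

Conversely, there is a task with $\mathsf A(T)\lesssim s^3$ for which both logarithms are at least $c\Delta(s)$.

The proof is in Section C.1.

**Corollary 4.2.** The following statements hold, with bounds taken uniformly over all tasks.

(a) $\mathsf O_{\rm path}$ is bounded by a polynomial in $\mathsf A$ if and only if $\mathsf{P/poly}=\mathsf{NC}^1$.

(b) $\mathsf O_{\rm fro}$ is bounded by a quasipolynomial in $\mathsf A$ if and only if every family in $\mathsf{P/poly}$ has circuits of polylogarithmic depth. A polynomial bound would imply $\mathsf{P/poly}=\mathsf{NC}^1$.

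*Proof.* For each $s$, pad a function attaining $\Delta(s)$ to $s$ variables. The resulting family is in $\mathsf{P/poly}$. The two complexity statements are therefore equivalent to $\Delta(s)=O(\log s)$ and $\Delta(s)=(\log s)^{O(1)}$, respectively. Apply Theorem 4.1. ∎

For monotone computation, the separation of size from depth is known, and we can transfer it. Call a network on the Boolean cube *monotone* if its neurons can be given types in $\{+1,-1,0\}$ so that:

- first-layer preactivations of these types are, respectively, nondecreasing, nonincreasing and constant in $u$;
- later neurons of type 0 read only neurons of type 0;
- a weight between neurons of nonzero types $\sigma,\sigma'$ is zero or has sign $\sigma\sigma'$;
- the output has type $+1$.

Neurons of type 0 supply biases.

**Theorem 4.3.** For infinitely many $d$ there is an explicit function $f$ on $d$ bits with the following properties. Some monotone network attains a ratio of at most $d^C$ in the definition of $\mathsf A(f)$. Every monotone network that classifies $f$ correctly has ratio at least $2^{d^c}$ in the definitions of both $\mathsf O_{\rm path}(f)$ and $\mathsf O_{\rm fro}(f)$.

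The proof, in Section C.2, uses the lower bound of Bonet, Esteban, Galesi and Johannsen [6] for monotone real circuits.

## 5 Application to Training Objectives

Given a sample $u^1,\dots,u^n$, consider the regularized objective

$$\frac1n\sum_{j=1}^n\big(F(x_{u^j})-f(u^j)\big)^2+\lambda\sum_{i=1}^L R(W_i),\tag{5.1}$$

where $\lambda>0$ and $R(W)$ is either $\|W\|_{\rm fro}^2$ (weight decay) or $\|W\|_{1,1}$.

**Theorem 5.1.** Let $f$ depend on all of its $d\ge2$ variables. Put $D=\mathrm{Depth}(f)$ and $S=\mathrm{Size}(f)$, and let $n\ge2$.

(a) There is a distribution $P$ on $\{0,1\}^d$ for which the following holds whenever $nd\le2^{cD}$. Take any sample of size $n$, any $\lambda>0$, and any architecture of depth at least two whose first hidden layer has at least $n$ neurons. Every global minimizer $\widehat F$ of (5.1) satisfies

$$\Pr_{u\sim P}\Big[y_u\big(\widehat F(x_u)-\tfrac12\big)<2^{-cD}\Big]\ge\frac13.$$

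(b) Fix any distribution, and any architecture with depth $L\ge2S$ and hidden widths between $2S$ and $H$. With probability at least $1-\beta$ over an i.i.d. sample, every network that maximizes $\min_jm_F(x_{u^j},y_{u^j})/\sum_i\|W_i\|_{1,1}$ to within a factor of two has test classification error

$$O\left(\frac{L^5\sqrt{\log H}\,\log^2n}{\sqrt n}+\frac{\log(1/\beta)}n\right).$$

In (a), a third of the test predictions are wrong or exponentially close to the decision threshold. For large $D$, the test squared loss is thus bounded below by a constant. The reason is that the architecture can memorize the sample with a polynomial norm product. The minimizer has a product at least as small, so Theorem 3.2 turns it into a shallow circuit. The proof is in Section D.

If $\mathsf{P/poly}\ne\mathsf{NC}^1$, the sample sizes in (a) and (b) are superpolynomially far apart for some targets. If some polynomial-size circuits require depth $d^{\Omega(1)}$, the gap is exponential in a power of $d$.

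## 6 Conclusion

After optimizing over networks, the all-layer margin measures circuit size, and the output margins studied here measure circuit depth. The exponential depth dependence of these output-margin bounds therefore cannot be avoided by choosing a better network, unless every efficient computation can be parallelized. It remains open to characterize $\mathsf O_{\rm fro}$ up to a polynomial, and to decide whether the stationary points found by gradient descent share the limitation of global minimizers.

## A Missing Proofs for Section 2

### A.1 Proof of Lemma 2.3

By homogeneity we may feed the network $(u,\mathbf1-u)$. Each hidden layer has a bias neuron $\kappa$. The first one reads $u_1+(1-u_1)$, and each later one copies its predecessor. We implement negation by $\phi(\kappa-2a)$ and NOR by $\phi(\kappa-2a-2b)$. Here $\kappa$ is the preceding bias, which for the first layer means $u_1+(1-u_1)$.

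Process the gates in order, using two layers for each. Both layers negate all existing wires. For an OR gate, add the NOR of its inputs in the first layer. For an AND gate, add the NOR of its negated inputs in the second layer. Any remaining hidden layers negate all wires. The output is $\pm(2v-\kappa)$, where $v$ is the output wire and the sign accounts for those extra negations. Each layer uses at most $w$ neurons, with incoming $\ell_1$ norms at most 6. All other weights are zero. This gives the norm bounds.

Let $\|\delta\|\le1/(8L\sqrt w)$ and $\nu=1/(4L)$. We claim that in layer $i$ the false wires equal zero, the bias and the true wires are within $i\nu$ of one, and $\|h_i\|\le2\sqrt w$.

This holds at the input. If it holds at layer $i-1$, the noise added at layer $i$ has norm at most $\nu$. The bias and each true wire receive the previous bias plus noise. Each false wire has preactivation at most $5/4-2\cdot3/4<0$. The unused neurons have total norm at most $\nu$. This proves the claim.

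Finally, $2v-\kappa$ plus the output noise is at least $1/4$ if $v$ is true, and at most $-3/4$ if it is false. ∎

### A.2 Proof of Lemma 2.4

Choose $F$ with $\sum_i\|W_i\|_{\rm fro}=1$ and $m_F>m$ on $T$. Cancelling the preactivation of any layer makes the output zero. Hence $\|W_i\|_{\rm fro}>m$ for all $i$, so $L<1/m$. For the same reason, $\|W_1x\|>m$ on $T$.

We first show that for $(x,y)\in T$,

$$\|\delta\|\le m/2\quad\Longrightarrow\quad yF(x,\delta)\ge(m/2)^L.\tag{A.1}$$

Suppose that the perturbed pass has $\|h_i\|<(m/2)\|h_{i-1}\|$ for some $i<L$. Subtracting $h_i/\|h_{i-1}\|$ from $\delta_i$ makes that layer's preactivation nonpositive, so the output becomes zero. The new perturbation has norm less than $m$, a contradiction. Modifying $\delta_L$ shows in the same way that $yz_L\ge(m/2)\|h_{L-1}\|$. These inequalities give (A.1).

**The first layer.** Let the rows of $Q$ be the right singular vectors of $W_1$ with singular values above $m/8$. Then $1\le k\le64/m^2$ and $\|W_1x-W_1Q^\top Qx\|\le m/8$. Consequently $\kappa=\|Qx\|_1$ lies in $[m/2,\sqrt k]$.

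Choose a power of two $\eta\in[m/(32k),m/(16k)]$. If $\xi$ satisfies (2.2), then $\|\xi\|\le2$ and $\|\kappa\xi-Qx\|\le2k\eta\le m/8$. Thus

$$W_1Q^\top\kappa\xi=W_1x+\delta_1,\qquad\|\delta_1\|\le m/4.$$

**The hidden layers.** Let $N=\lceil64/m^3\rceil$. For each $1\le i<L$, independently sample $N$ neurons of layer $i$ with probabilities $p_i(j)=\|W_{i+1}e_j\|^2/\|W_{i+1}\|_{\rm fro}^2$. Let $\Pi_i$ have one row $e_j^\top/\sqrt{Np_i(j)}$ for each draw. Then $\Pi_i$ commutes with $\phi$, and $\mathbb E\,\Pi_i^\top\Pi_i\preceq I$. For fixed $h$, the vector $W_{i+1}\Pi_i^\top\Pi_ih$ is an average of $N$ independent unbiased estimates of $W_{i+1}h$. Hence

$$\mathbb E\|W_{i+1}(\Pi_i^\top\Pi_i-I)h\|^2\le\frac1N\sum_{j:\,p_i(j)>0}\frac{\|W_{i+1}e_j\|^2h_j^2}{p_i(j)}\le\frac{\|h\|^2}N.\tag{A.2}$$

Put $\Pi_0=Q$ and $\Pi_L=1$. Let $G$ be the network with matrices $V_i=\Pi_iW_i\Pi_{i-1}^\top$. These satisfy $\mathbb E\sum_i\|V_i\|_{\rm fro}^2\le1$.

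The value $G(\kappa\xi)$ is obtained by starting from $z_1=W_1Q^\top\kappa\xi$ and using $W_{i+1}\Pi_i^\top\Pi_i$ in place of $W_{i+1}$. It equals $F(x,\delta)$ with

$$\delta_{i+1}=W_{i+1}(\Pi_i^\top\Pi_i-I)h_i/\|h_i\|,$$

taken to be zero if $h_i=0$. Since $h_i$ is independent of $\Pi_i$, (A.2) gives $\mathbb E\sum_{i\ge2}\|\delta_i\|^2\le L/N\le m^2/64$.

By Markov's inequality, with probability at least $1-1/8-1/9>3/4$, this sum is at most $m^2/8$ and all $\|V_i\|_{\rm fro}\le3$. On that event $\|\delta\|\le m/2$, and (A.1) gives $yG(\xi)\ge(m/2)^L/\sqrt k$.

**The circuit.** If some $\|V_i\|_{\rm fro}>3$, use a constant circuit. Otherwise, changing each $V_i$ by at most $\rho\le1$ in Frobenius norm changes $G(\xi)$ by at most $2L4^L\rho$. We may therefore round the weights to $m^{-C}$ bits without changing the sign on the event above. Exact evaluation of the rounded network takes $m^{-C}$ gates, for a larger $C$. There are at most $(4/\eta+1)^k$ relevant vectors $\xi$, so amplification gives one circuit that is correct on all of them. ∎

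## B Missing Proofs for Section 3

### B.1 Proof of Lemma 3.3

Let $\mathcal Z_0$ be the set of literals, and let $\mathcal Z_i$ be the convex hull of $\{\pm\phi(z):z\in\mathcal Z_{i-1}\}$. All of these functions take values in $[-1,1]$.

A first-layer preactivation $\langle w,x_u\rangle$ is a combination of literals with coefficients of total absolute value $\|w\|_1/\sqrt d\le2\|w\|$. By induction and positive homogeneity, a preactivation in layer $i$ with path norm $\pi$ belongs to $2\pi\mathcal Z_i$. In particular, $u\mapsto F(x_u)/2$ belongs to $\mathcal Z_L$.

For every $z\in\mathcal Z_i$ and $j\ge0$, we construct a random expression $\widehat z_j$ of depth at most $7j+3i$, whose root mean square error is at most $5^i2^{-j}$ at every $u$. Always take $\widehat z_0=0$. For $i=0$ and $j\ge1$, take the literal itself.

Let $i,j\ge1$. Write $z=\mathbb E[\sigma\phi(g)]$ for a random pair $(\sigma,g)\in\{\pm1\}\times\mathcal Z_{i-1}$. For $1\le l\le j$, draw one such pair, draw expressions $\widehat g_l$ and $\widehat g_{l-1}$ for the same $g$, and put

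$$Y_l=\sigma\big(\phi(\widehat g_l)-\phi(\widehat g_{l-1})\big).$$

Let $\overline Y_l$ be the average of $8^{j-l}$ copies of $Y_l$, with all copies at all levels independent. Define

$$\widehat z_j=\big(\cdots(\overline Y_1+\overline Y_2)+\cdots\big)+\overline Y_j.$$

**Error.** Fix $u$ and put $B=5^{i-1}$. The expectations telescope to $\mathbb E\widehat z_j=\mathbb E[\sigma\phi(\widehat g_j)]$, so the bias is at most $B2^{-j}$. Since $\phi$ is 1-Lipschitz, $(\mathbb EY_l^2)^{1/2}\le3B2^{-l}$. Therefore

$$\operatorname{Var}\widehat z_j\le9B^2\sum_{l=1}^j4^{-l}8^{l-j}\le18B^24^{-j}.$$

The mean square error is at most $19B^24^{-j}\le(5^i2^{-j})^2$.

**Depth.** The sign $\sigma$ only sets the order of a subtraction, so $Y_l$ has depth at most $7l+3(i-1)+2$. Averaging takes $3(j-l)$ rounds of adding and halving. The term $\overline Y_l$ then passes through at most $j-l+1$ additions. The total is at most

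$$7l+3(i-1)+2+6(j-l)+(j-l+1)=7j+3i.\qquad∎$$

### B.2 Proof of Lemma 3.4

Identify each node $v$ with its value, so that $|v|\le2^t$. For every integer $j$ we define an integer $A_v(j)$ with

$$|A_v(j)-2^jv|\le1.\tag{B.1}$$

For $j\le-t$, set $A_v(j)=0$. For $j>-t$, set

$$A_v(j)=\begin{cases}
\lfloor2^jv\rfloor&\text{if }v\text{ is a leaf},\\
A_w(j-1)&\text{if }v=w/2,\\
\phi(A_w(j))&\text{if }v=\phi(w),\\
\big\lfloor\big(A_w(j+2)\pm A_{w'}(j+2)+2\big)/4\big\rfloor&\text{if }v=w\pm w'.
\end{cases}$$

Induction on height proves (B.1). In the last case, the inherited error and the rounding error are each at most $1/2$. It follows that the *digit*

$$a_v(j)=A_v(j)-2A_v(j-1)$$

lies in $\{-3,\dots,3\}$.

Let $\operatorname{clip}$ denote truncation to $[-3,3]$. The circuit computes only the symbols

$$\Sigma_v(j)=\big(A_v(j)\bmod32,\ \operatorname{clip}A_v(j)\big),$$

each of which fits in eight bits. The symbol is constant if $j\le-t$, and it depends on at most one literal if $v$ is a leaf. Every other symbol is determined by at most three symbols, as follows.

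1. The symbols of the children, at the scales in the definition of $A_v(j)$, determine $A_v(j)\bmod8$. For a sum or difference this uses their residues modulo 32. For $\phi$, the clipped value supplies the sign.

2. This residue and $\Sigma_v(j-1)$ determine $a_v(j)\bmod8$, and hence $a_v(j)$ itself. They therefore determine $A_v(j)\bmod32$.

3. We have $\operatorname{clip}A_v(j)=\operatorname{clip}\big(2\operatorname{clip}A_v(j-1)+a_v(j)\big)$. This is immediate if $|A_v(j-1)|\le3$. Otherwise both sides equal $3$, or both equal $-3$.

Each symbol is thus obtained from its predecessors by a circuit of constant depth. We compute every bit together with its complement, so negations are needed only at the inputs.

The quantity $3\,\mathrm{height}(v)+j$ decreases by at least one along every dependency. Hence the symbol of the root at scale $j\ge0$ has circuit depth $O(t+j)$. Take $j=\lceil\log(1/\epsilon)\rceil+1$. If $|E(u)|\ge\epsilon$, then (B.1) shows that the clipped value at the root has the sign of $E(u)$. ∎

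### B.3 Proof of Lemma 3.5

Let $\alpha(h,h')=\|h'\|\min_{\tau\in\mathbb R}\|h-\tau h'\|$ be the area of the parallelogram spanned by $h$ and $h'$.

**Claim B.1.** If $\langle h,h'\rangle\ge0$ and $\|W\|_{\rm fro}\le1$, then $\alpha(\phi(Wh),\phi(Wh'))\le\alpha(h,h')/2$.

*Proof.* Put $z=Wh$ and $z'=Wh'$. We may assume that both are nonzero.

Suppose first that $\langle z,z'\rangle\ge0$, and let $\tau=\langle z,z'\rangle/\|z'\|^2\ge0$. Since $\tau\phi(z')=\phi(\tau z')$,

$$\alpha(\phi(z),\phi(z'))\le\|\phi(z')\|\,\|\phi(z)-\phi(\tau z')\|\le\|z'\|\,\|z-\tau z'\|=\alpha(z,z').$$

The map $W$ multiplies areas by at most the product of its two largest singular values. That product is at most $\|W\|_{\rm fro}^2/2\le1/2$.

Now suppose that $\langle z,z'\rangle<0$. Then $h$ and $h'$ are linearly independent. By homogeneity, take them to be unit vectors at angle $\theta\in(0,\pi/2]$. Applying $W$ to the orthonormal pair $h$, $(h'-h\cos\theta)/\sin\theta$ gives

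$$1\ge\frac{\|z\|^2+\|z'\|^2-2\cos\theta\,\langle z,z'\rangle}{\sin^2\theta}\ge\frac{2\|z\|\|z'\|}{\sin^2\theta}.$$

So $\alpha(\phi(z),\phi(z'))\le\|z\|\|z'\|\le(\sin^2\theta)/2\le\alpha(h,h')/2$. ∎

The inputs $x_u$ and all hidden vectors are nonnegative. The claim therefore gives $\alpha(h_t(x_u),h_t(x_{u'}))\le2^{-t}$ for all $u,u'$.

Let $h^*$ be the longest of the vectors $h_t(x_u)$. If $h^*=0$, the lemma is trivial, so put $e=h^*/\|h^*\|$. For $h=h_t(x_u)$, the distance $\|h-\langle e,h\rangle e\|$ is at most both $\|h^*\|$ and $2^{-t}/\|h^*\|$. It is therefore at most $2^{-t/2}$.

The map $G$ from layer $t$ to the output is 1-Lipschitz and positively homogeneous, and $\langle e,h\rangle\ge0$. The lemma follows with $a=G(e)$. ∎

### B.4 Upper Bounds in Theorem 3.1

Suppose that a number $\kappa\ge0$ and values in $[0,\kappa]$ for the literals are available as linear forms in some layer. Unfold a circuit of depth at most $D$ into a complete binary tree of depth $D$, duplicating subformulas where necessary. Evaluate AND and OR by

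$$\min\{a,b\}=\phi(a)-\phi(a-b),\qquad\max\{a,b\}=\phi(b)+\phi(a-b),$$

which hold for $a,b\ge0$. Carry $\kappa$ along in one extra neuron.

This uses $D$ layers of at most $2^D+1$ neurons. After the first of these layers, every row has $\ell_1$ norm at most 4. The root value $v$ always lies in $[0,\kappa]$. If the inputs are $\kappa$ times Boolean literals, then $v$ is $\kappa$ times the output of the circuit.

For Theorem 3.1, take $D=\mathrm{Depth}(f)\ge\log d$. Read the literals from $\sqrt d\,x_u$, let $\kappa=u_1+(1-u_1)$, and output $2v-\kappa=y_u$. This network has depth $D+1$ and path norm $2^{O(D)}$, and each of its matrices has Frobenius norm $2^{O(D)}$. Both upper bounds follow. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

For the converse, take a function attaining $\Delta(s)$ and delete its irrelevant variables. Then apply Lemma 2.3 and Theorem 3.1.

For the upper bounds, apply Lemma 2.4 with $m=1/(2s)$. Put $\kappa=\|Qx\|_1$ and $q=Qx/\kappa\in[-1,1]^k$. A continuous network cannot round $q$ exactly, so we vote over $K=2k+1$ shifted grids.

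The first layer computes $\phi(\pm(Qx)_i)$. Both $\kappa$ and $\kappa q_i$ are linear forms in this layer. For $0\le r<K$ and integers $|j|\le1/\eta+1$, put $\tau_{jr}=\eta(j+r/K)$. A second layer makes available $\kappa$ and the linear forms

$$a_{ijr}=\frac K\eta\Big[\phi\big(\kappa q_i-\kappa\tau_{jr}\big)-\phi\big(\kappa q_i-\kappa(\tau_{jr}+\eta/K)\big)\Big]\in[0,\kappa].$$

Call the shift $r$ *good* if no $q_i$ lies in any interval $(\tau_{jr},\tau_{jr}+\eta/K)$. These intervals are disjoint over all $j$ and $r$, so at most $k$ shifts are not good.

For a good shift, $a_{ijr}/\kappa$ is the bit $\mathbf 1[q_i>\tau_{jr}]$. Let $j_i$ be the largest $j$ whose bit is one. Then $\xi=(\eta j_i)_{i\le k}$ satisfies (2.2). Hence one circuit of size $s^C$ computes the label from the bits of any good shift. Its function has a circuit of depth at most $D=\Delta(s^C)$. The AND function shows that $D\ge\log s$.

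Apply the construction of Section B.4 to each shift, using the literals $a_{ijr}$ and $\kappa-a_{ijr}$. Call the root values $v_r$, and output $F(x)=\sum_r(2v_r-\kappa)$. A good shift contributes $y\kappa$, and every other shift contributes a number in $[-\kappa,\kappa]$. Thus $yF(x)\ge\kappa\ge1/(4s)$.

The network has depth $D+3$ and widths at most $2^Ds^C$. Its first-layer rows are unit vectors. Later rows have $\ell_1$ norm at most 4, except in three layers where the bound is $s^C$. Its path norm is therefore $2^{O(D)}$, and its Frobenius product is $2^{O(D^2)}$. ∎

### C.2 Proof of Theorem 4.3

A *monotone real circuit* [9] has inputs $u_1,\dots,u_d$, gates of fan-in two that compute arbitrary nondecreasing real functions, and a Boolean output on Boolean inputs. We use the following theorem of [6], which extends the result of Raz and McKenzie [15]:

> The generation function GEN, on $d=N^3$ variables, has monotone Boolean circuits of size $d^{O(1)}$. Every monotone real circuit for it has depth $d^{\Omega(1)}$.

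Let $f$ be this function. Apply the construction of Section A.1 to its monotone circuit, with $L=2s+1$ and carrying only the positive literals. Give type 0 to the biases, type $-1$ to the other neurons in odd hidden layers, and type $+1$ to those in even hidden layers. The network is monotone and has ratio at most $d^C$.

Now let a monotone network have path ratio $M$, and scale it to have path norm one. As in Section 3, we have $L\le\log M$ and $d\le M^2$, and its output margin is at least $1/M$. Discard the neurons of path norm zero, and divide every other preactivation by its path norm.

After the first layer, each normalized preactivation is an average $z=\mathbb E[\pm\phi(z')]$ of functions bounded by one, with signs given by the weights. By Hoeffding's inequality and a union bound over $u$, some empirical average of $O(dL^2M^2)$ terms approximates it within $1/(2LM)$ on the whole cube. Make this replacement at every neuron. Errors add over the layers, so the output keeps its sign.

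For a neuron of type $\sigma\ne0$, the quantity $\sigma z$ is now a sum of $M^{O(1)}$ terms. Each term is constant or is a nondecreasing function of one earlier quantity $\sigma'z'$. In the first layer, $\sigma z$ is a nondecreasing affine function of $u$. Balanced addition trees and a final threshold give a monotone real circuit of depth $O(L\log M)=O(\log^2M)$. Hence $\log M\ge d^{\Omega(1)}$.

Finally, let a monotone network have Frobenius ratio $M'$, and normalize each matrix to norm one. If $L\ge2$, the approximation in Lemma 3.5 with $t=L-1$ never changes sign, while $f$ takes both values. So $2^{-(L-1)/2}\ge1/M'$, which also holds when $L=1$. The same network thus has path ratio at most $2(M')^3$, and the previous bound applies. ∎

## D Proof of Theorem 5.1

**Part (a).** We may assume $d\le2^{cD}$, since otherwise there is nothing to prove. We first choose $P$ by the standard minimax argument [13, 10].

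Suppose that under every distribution, some circuit of depth at most $D/2$ had error less than $1/3$. By the minimax theorem, a random circuit of that depth would have error at most $1/3$ on each input. Amplification would then compute $f$ in depth $D/2+C\log d$, which is less than $D$ when $c$ is small. This is impossible. So there is a distribution $P$ under which every circuit of depth at most $D/2$ has error at least $1/3$.

Next we build an interpolating network. For each distinct positive example $v$ in the sample, use the first-layer neuron $\phi(1-\operatorname{dist}(u,v))$, where $\operatorname{dist}$ is Hamming distance. As a linear form in $x_u$, its preactivation has $\ell_1$ norm $d^{3/2}$. Sum these neurons, and pass the nonnegative result through the remaining layers with weight one. This network has zero training loss. Its product of layer norms is at most $(nd)^2$ for either choice of norm.

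Rescale its layers to have equal norms. The penalty of $\widehat F$ is at most the penalty of this balanced interpolant. By the inequality of arithmetic and geometric means, and because $\|W\|_{\rm fro}\le\|W\|_{1,1}$,

$$\prod_i\|\widehat W_i\|_{\rm fro}\le(nd)^2.$$

Apply Theorem 3.2(b) to $\widehat F/(nd)^2$. It gives a circuit that $2^{-cD}$-thresholds $\widehat F$ at $1/2$ and has depth $O(cD)$. For small $c$, this depth is at most $D/2$. The circuit is correct whenever $y_u(\widehat F(x_u)-1/2)\ge2^{-cD}$, and it errs with probability at least $1/3$ under $P$. This proves (a).

**Part (b).** We use the ReLU bound in [27, Section B.1], with $q=2$ and zero reference matrices. It implies that with probability at least $1-\beta$, every network of depth $L$ and layer dimensions at most $H$, with $\sum_i\|W_i\|_{1,1}=1$ and $m_F\ge\mu$ on the sample, has test error

$$O\left(\frac{L\sqrt{\log H}\,\log^2n}{\mu\sqrt n}+\frac{\log(1/\beta)}n\right).$$

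That bound is stated for multiclass outputs. It applies here through the two outputs $(F,-F)/\sqrt2$, which preserve the all-layer margin and change the norms by at most a constant factor.

In Lemma 2.3 we have $w\le2S\le L$. The architecture therefore contains a network with $m_F/\sum_i\|W_i\|_{1,1}\ge1/(48L^4)$ on the whole cube. After rescaling, every approximate maximizer satisfies the bound above with $\mu=1/(96L^4)$. ∎
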